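# The Existence of a Noise-Optimal Finite-Order LTI Distributed Observer with State-Sized Messages Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar Gauss–Markov plant tracked by LTI observers on a connected undirected graph. Each observer has a private state of any finite order and broadcasts one real number per step, which may differ from its estimate. Some observers carry identical noisy sensors, and the others are relays. The cost is the total steady-state mean-square error.

Fix any such plant that has a nonzero pole and is either driven by noise or exponentially unstable. We prove that no algorithm decides, from the graph and the sensor locations, whether the cost has a finite-order minimizer, or whether such observers attain the Kalman bound of unlimited communication. For rational plant data, the order needed by a minimizer has no computable bound. Approximating the optimal cost to inverse-polynomial accuracy is NP-hard. When every observer has a sensor, we characterize attainment of the Kalman bound by a rank test of fixed-mode type.

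## I. INTRODUCTION

We study how accurately a network of $m\ge2$ LTI observers can track the scalar plant

$$x(k+1)=a\,x(k)+\eta(k),\qquad y_i(k)=x(k)+\nu_i(k),\quad i\in\mathbb S. \tag{1}$$

The observers are the vertices of a connected undirected graph $\mathcal G$. Those in the nonempty set $\mathbb S$ are *sensors*. The others are *relays*, for which $y_i=0$. At each step, every observer broadcasts one real number to its neighbors, so a message has the size of the state.

Park and Martins [1] introduced observers with augmented states. Using decentralized fixed modes, they proved noise-free convergence under a condition on the Laplacian spectrum. Necessary and sufficient conditions and other constructions followed [2]–[4]. The first future problem posed in [1] is to choose the parameters so as to minimize the effect of noise. Both [1] and [2] point to non-convexity as the obstacle.

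If messages may be arbitrarily long, this problem is easy: forward all measurements and run a Kalman filter at each vertex. We call the resulting cost the *Kalman bound*. For a constant unknown parameter, Sayin, Kozat and Başar [5] showed that exchanging estimates reaches the analogous bound on trees but not on the four-cycle. For dynamic plants, Rego [6] computes fixed gains from a covariance recursion whose convergence is left open. Neither work determines the networks on which state-sized messages lose nothing.

In decentralized control, several design problems are NP-hard [7], and an optimal controller can be irrational [8]. In network coding, Dougherty, Freiling and Zeger [9] encoded polynomial equations over finite fields in directed acyclic networks. Rai and Dey [10] extended this to networks that compute a sum. We borrow their idea, which goes back to von Staudt's geometric arithmetic, and combine it with Denef's theorem on equations in rational functions [11].

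Those encodings do not apply directly here. Our links are bidirectional, our signals may circulate in feedback loops, and the signal that each vertex must compute is dictated by its Kalman filter. Our main contribution is a construction that works under these constraints. It shows that existence of an optimal finite-order design is undecidable for each fixed plant satisfying Assumption 2.1. The same construction makes the optimal cost NP-hard to approximate. For networks without relays, we give an exact fixed-mode test for attainment of the Kalman bound.

**We use the following notation:**

- $d(i,j)$ is graph distance, and $i\sim j$ means that $i$ and $j$ are adjacent. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $N=|\mathbb S|$.
- $\zeta$ is the unit delay. The ring $\mathcal O$ consists of the real rational functions of $\zeta$ with no pole at $0$ (causal filters). Its subring $\mathcal R$ consists of those with no pole in $|\zeta|\le1$ (stable filters).
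- Vectors indexed by $\mathbb S$ are rows unless stated otherwise. We write $\mathbf 1_U$ for the indicator of $U$, and set $\mathbf 1=\mathbf 1_{\mathbb S}$ and $e_j=\mathbf 1_{\{j\}}$. For a relay $j$ we set $e_j=0$.
- $\|f\|^2$ is the sum of the squares of all Taylor coefficients at $0$ of all entries of $f$.

Section II defines the observers and the Kalman bound. Section III states the results and develops the construction. Section IV discusses their scope, and the Appendix contains the remaining proofs.

## II. Problem Formulation

**Assumption 2.1.** The variables $x(0)$, $\eta(k)$ and $\nu_i(k)$ are independent, centered and Gaussian, with variances $1$, $\sigma^2$ and $1$. Moreover $a\neq0$, and either $\sigma>0$ or $|a|>1$.

A *design* assigns to each observer an order $\mu_i$ and a system

$$
\begin{aligned}
z_i(k+1)&=\mathbf R_i z_i(k)+\mathbf Q_i y_i(k)+\sum_{j\sim i}\mathbf H_{ij}s_j(k),\\
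s_i(k)&=\mathbf S_i z_i(k),\qquad \hat x_i(k)=\mathbf P_i z_i(k),
\end{aligned}\tag{2}
$$

with private state $z_i\in\mathbb R^{\mu_i}$, message $s_i\in\mathbb R$ and estimate $\hat x_i\in\mathbb R$. We require the state matrix of the interconnected observers to be Schur. For the plant (1), this class contains the estimate-exchanging augmented observers of [2].

With $z_i(0)=0$, the cost is

$$J=\sum_{i=1}^m\limsup_{k\to\infty}\mathbb E\,(\hat x_i(k)-x(k))^2 .$$

A design is *optimal* if it minimizes $J$ among the designs of all finite orders.

Write $s_i=\zeta\varphi_i y$ and $\hat x_i=\zeta\psi_i y$, where $y=(y_j)_{j\in\mathbb S}$ is a column and $\varphi_i,\psi_i\in\mathcal R^{\mathbb S}$. By (2),

$$\varphi_i,\ \psi_i\ \in\ \mathcal O e_i+\zeta\sum_{j\sim i}\mathcal O\varphi_j . \tag{3}$$

Iterating (3) shows that the $j$-th entries of $\varphi_i$ and $\psi_i$ lie in $\zeta^{d(i,j)}\mathcal O$.

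**Remark 2.2.** Conversely, suppose that given rows satisfy (3) with coefficients in $\mathcal R$, and that the messages depend on one another acyclically. Then these rows come from a design. Indeed, stable realizations of the individual filters give a block triangular state matrix with Schur diagonal blocks.

We now describe the Kalman bound. Let $B_{i,l}=\{j\in\mathbb S:d(i,j)\le l\}$ and $n_{i,l}=|B_{i,l}|$. Let $p$ be the unique positive solution of $p=a^2p/(1+Np)+\sigma^2$. Set $p_{i,l}=p$ whenever $n_{i,l+1}=N$, and define

$$p_{i,l-1}=\frac{a^2p_{i,l}}{1+n_{i,l}p_{i,l}}+\sigma^2,\qquad g_{i,l}=p_{i,l}\prod_{r=0}^{l}\frac{a}{1+n_{i,r}p_{i,r}}\qquad(l\ge0).$$

The Kalman filter of observer $i$ and the Kalman bound are

$$\delta_i=\sum_{l\ge0}g_{i,l}\,\zeta^l\,\mathbf 1_{B_{i,l}},\qquad \gamma=\sum_{i=1}^m p_{i,-1}. \tag{4}$$

**Lemma 2.3.** Under Assumption 2.1 the following hold.

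(a) Every $g_{i,l}$ is nonzero. If $n_{i,l+1}\ge1$, then $g_{i,l+1}/g_{i,l}$ has the sign of $a$ and modulus less than one. If $n_{i,l+1}=N$, this ratio equals $\rho=a/(1+Np)$.

(b) Every design satisfies $J\ge\gamma+\sum_i\|\psi_i-\delta_i\|^2$.

(c) If $\psi_i=\delta_i$, the mean-square error of observer $i$ tends to $p_{i,-1}$. Hence $J=\gamma$ if and only if $\psi_i=\delta_i$ for all $i$.

*Proof.* See Appendix A. ∎

We write $G=1/(1-\rho\zeta)$, which is a unit of $\mathcal R$.

## III. Main Result

We first state the results, and then develop the lemmas and the construction that prove them.

**Theorem 3.1 (Main Result).** There is an algorithm that maps each polynomial $\Pi\in\mathbb Z[T,X_1,\dots,X_s]$ to a pair $(\mathcal G,\mathbb S)$, with $\mathcal G$ of diameter at most four, such that for every plant satisfying Assumption 2.1:

1. the infimum of $J$ over all designs equals $\gamma$;
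2. an optimal design exists if and only if $\Pi=0$ has a solution $X_1,\dots,X_s\in\mathbb R(T)$.

Consequently, for each fixed such plant, it is undecidable from $(\mathcal G,\mathbb S)$ whether an optimal design exists, and whether some design attains $\gamma$. If $a$ and $\sigma^2$ are rational, no computable function of $m$ bounds the least order $\max_i\mu_i$ of an optimal design over the networks that have one.

In Theorem 3.1 the optimal value is known, and only its attainment is in question. The next theorem concerns the value.

**Theorem 3.2.** For each plant satisfying Assumption 2.1, there is a constant $c>0$ such that it is NP-hard to distinguish the pairs $(\mathcal G,\mathbb S)$ on which some design has $J=\gamma$ from those on which every design has $J\ge\gamma+c/m^2$.

Now suppose that every observer is a sensor, and let $\Delta$ be the $m\times m$ matrix with rows $\delta_i$. Let $\mathcal K_j$ be the set of columns $f\in\mathbb R[\zeta]^m$ such that both $f$ and $\Delta f$ vanish outside $\mathcal N_j$. This is a free $\mathbb R[\zeta]$-module. Let the columns of $K_j(\zeta)$ be a basis of it.

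**Theorem 3.3.** Suppose that Assumption 2.1 holds and that there are no relays. Some design attains $\gamma$ if and only if

(a) $e_j^T\in\operatorname{Range}K_j(0)$ for every $j$, and

(b) $\operatorname{rank}\,\big(K_j(\zeta)\big)_{j\in I}\ge|I|$ for every set $I$ of observers and every complex $\zeta$ with $|\zeta|\le1$.

These conditions are decidable when $a$ and $\sigma^2$ are rational.

**Remark 3.4.** For $|a|\le1$, every connected graph satisfies the spectral condition of [1]. Undecidability therefore persists under that condition.

### A. Polynomial Equations as Span Conditions

We rely on the following published result.

**Theorem 3.5 (Denef [11]).** No algorithm decides, given $\Pi\in\mathbb Z[T,X_1,\dots,X_s]$, whether $\Pi=0$ has a solution in $\mathbb R(T)^s$.

An *elementary system* consists of a finite set $\Sigma$ of at least four symbols, including $0$, $1$ and $T$, and finitely many equations of the forms $u+v=w$ and $uv=w$ with $u,v,w\in\Sigma$. Let $\theta$ be transcendental over $\mathbb R$, and let $\mathcal A$ be a commutative ring containing $\mathbb R[\theta]$. A *solution in $\mathcal A$* is a family $(\xi_u)_{u\in\Sigma}$ in $\mathcal A$ that satisfies the equations and has $\xi_0=0$, $\xi_1=1$ and $\xi_T=\theta$.

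**Lemma 3.6.** From $\Pi$ one can compute an elementary system with the following properties.

(a) If $\Pi$ has a zero in $\mathbb R(T)^s$, the system has a solution in $\mathbb R[\theta]$.

(b) If the system has a solution in $\mathbb R(\theta)$, then $\Pi$ has a zero in $\mathbb R(T)^s$.

(c) The system has a solution in every $\mathcal A$ in which $1+\theta^2$ is a square.

*Proof.* See Appendix B. ∎

Fix an elementary system and put $\mathbb S=\Sigma\times\Sigma$. We encode its solutions in two vectors $\alpha,\beta\in\mathcal A^{\mathbb S}$ subject to

$$\alpha(1,1)=0,\qquad\beta(0,0)=0. \tag{5}$$

A *test* is a pair $(X,F)$, where $X\subseteq\mathbb S$ and $F$ is a list of vectors. It is *passed* if some $\mathcal A$-linear combination of $F$ equals $1$ at every point of $X$.

Fix three distinct symbols $c_1,c_2,c_3$ other than $0$, and set

$$\omega=e_{(1,0)}+(1-\theta)e_{(1,T)}.$$

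We use the following tests, with one copy of T4 or T5 for each equation of the system.

| Test | $X$ | $F$ |
|---|---|---|
| T1 | $\mathbb S$ | $\alpha$, and $\mathbf 1_{\{u\}\times\Sigma}$ for $u\ne0$ |
| T2 | $\mathbb S$ | $\beta$, and $\mathbf 1_{\Sigma\times\{v\}}$ for $v\ne1$ |
| T3 | $\{(u,u):u\in\Sigma\}$ | $\alpha,\ \beta$ |
| T4, for $uv=w$ | $(0,0),\ (u,1),\ (w,v)$ | $\alpha,\ \beta$ |
| T5, for $u+v=w$ | $(0,0),\ (u,c_1),\ (v,c_2),\ (w,c_3)$ | $\alpha,\ e_{(u,c_1)}+e_{(w,c_3)},\ e_{(v,c_2)}+e_{(w,c_3)}$ |
| T6 | $(1,1),\ (1,0),\ (1,T)$ | $\beta,\ \omega$ |

**Lemma 3.7.** If the system has a solution in $\mathcal A$, then some $\alpha,\beta\in\mathcal A^{\mathbb S}$ satisfy (5) and pass all the tests. If $\mathcal A$ is a field, the converse also holds.

*Proof.* Given a solution, put $\alpha(u,v)=1-\xi_u$ and $\beta(u,v)=\xi_v$. In every test, give the first vector the coefficient $1$. Give the remaining vectors the coefficients $\xi_u$ in T1, $1-\xi_v$ in T2, $1$ in T3, $\xi_u$ in T4, $(\xi_u,\xi_v)$ in T5, and $1$ in T6. Substitution shows that each test is passed.

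Conversely, let $\mathcal A$ be a field. In T1 the coefficient of $\alpha$ is nonzero, because the other vectors vanish on $\{0\}\times\Sigma$. After rescaling $\alpha$, we have $\alpha(u,v)=1-\xi_u$ for some family $\xi$ with $\xi_0=0$. Likewise, after rescaling $\beta$, T2 gives $\beta(u,v)=\xi'_v$ with $\xi'_1=1$. By (5), $\xi_1=1$ and $\xi'_0=0$. The other tests now give the following.

- In T3, the points $(0,0)$ and $(1,1)$ force both coefficients to be $1$. Hence $\xi'=\xi$.
- In T4, the first two points force the coefficients $(1,\xi_u)$. The third gives $\xi_w=\xi_u\xi_v$.
- In T5, the first three points force the coefficients $(1,\xi_u,\xi_v)$. The fourth gives $\xi_w=\xi_u+\xi_v$.
- In T6, the first two points force both coefficients to be $1$. The third gives $\xi_T=\theta$. ∎

### B. The Communication Graph

The sensors are the points of $\mathbb S$, and no two of them are adjacent. We add the following relays.

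- **Hubs.** A vertex $h$ is joined to every sensor, and a vertex $h'$ is joined to $h$.
- **Fixed carriers.** For each indicator $f=\mathbf 1_U$ that occurs in a test, and for each $f=e_j$, a vertex $c[f]$ is joined to the sensors in the support of $f$. One more fixed carrier, $c[\omega]$, is joined to the sensor $(1,0)$.
- **Other carriers.** The vertex $c[\alpha]$ is joined to all sensors except $(1,1)$, and $c[\beta]$ to all except $(0,0)$. A vertex $c'$ is joined to the sensor $(1,T)$ and to $c[\omega]$.
- **Test vertices.** For each test $(X,F)$, a vertex is joined to $c[f]$ for $f\in F$ and to $c[e_j]$ for $j\notin X$.
- **Leaves.** One leaf is attached to $h'$, and one to each fixed carrier.

Finally, we join every carrier and every test vertex to $h'$.

The graph depends only on the elementary system, and its size is polynomial in the size of that system. Every vertex is within distance two of $h'$, so the diameter is at most four. The leaves will force their parents to broadcast prescribed signals, which prevents those vertices from carrying anything else back through the network.

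We next compute the filters (4), omitting the observer index from $g_{i,l}$.

The hub $h$ is at distance one from every sensor, and $h'$ is at distance two. Inspection of T1–T6 shows that, for each test vertex, every sensor is adjacent to one of its carriers. Thus each test vertex is also at distance two from every sensor. Distinct sensors are at distance two from each other. It follows that

$$\delta_h=g_1G\zeta\mathbf 1,\qquad \delta_{h'}=\delta_{\rm test}=g_2G\zeta^2\mathbf 1,\qquad \delta_j=(g_0+g_1\zeta)e_j+g_2G\zeta^2\mathbf 1\quad(j\in\mathbb S). \tag{6}$$

A carrier is at distance three from each sensor not adjacent to it, with two exceptions: $c[\omega]$ is at distance two from $(1,T)$, and $c'$ is at distance two from $(1,0)$. Let $r$ be the ratio $g_2/g_1$ for the observer $c[\omega]$, and from now on take

$$\theta=\frac1{1+r\zeta}.$$

By Lemma 2.3(a), $0<|r|<1$. Hence $\theta\in\mathcal R$ and $\mathbb R(\theta)=\mathbb R(\zeta)$. Every carrier $c$ then has

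$$\delta_c=(g_1+g_2\zeta)\,\zeta f_c+g_3G\zeta^3\mathbf 1 . \tag{7}$$

Here $f_{c[\omega]}=\omega$ and $f_{c'}=e_{(1,T)}+(1-\theta)e_{(1,0)}$. For every other carrier, $f_c$ is the indicator of its adjacent sensors. The factor $g_1+g_2\zeta$ is a unit of $\mathcal R$, again by Lemma 2.3(a).

A leaf is one step farther from every sensor than its parent $b$. Thus (4) gives

$$\delta_{\rm leaf}=a\zeta\,\delta_b. \tag{8}$$

**Proposition 3.8.** If some design on this graph has $J=\gamma$, then the elementary system has a solution in $\mathbb R(\theta)$.

*Proof.* By Lemma 2.3, $\psi_i=\delta_i$ for all $i$. Let $b$ be a vertex with a leaf. By (3) and (8), $a\delta_b=\lambda\varphi_b$ for some $\lambda\in\mathcal O$.

Let $d$ be the distance from $b$ to $\mathbb S$. All entries of $\varphi_b$ are divisible by $\zeta^d$, and some entry of $\delta_b$ vanishes to order exactly $d$. Therefore $\lambda(0)\neq0$, so $\varphi_b\in\mathcal O\delta_b$. By (6) and (7),

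$$\varphi_{h'}\in\zeta^2\mathcal O\mathbf 1,\qquad \varphi_{c[f]}\in\zeta\mathcal Of+\zeta^3\mathcal O\mathbf 1 \tag{9}$$

for every fixed carrier $c[f]$.

Next write $\varphi_{c[\alpha]}=\zeta\tilde\alpha$ with $\tilde\alpha\in\mathcal O^{\mathbb S}$. The sensor $(1,1)$ is at distance three from $c[\alpha]$, so $\tilde\alpha(1,1)\in\zeta^2\mathcal O$. Define $\alpha=\tilde\alpha-\tilde\alpha(1,1)\mathbf 1$, and define $\beta$ in the same way using $c[\beta]$ and $(0,0)$. Then (5) holds, and (9) holds for $f=\alpha,\beta$ as well.

Apply (3) at the vertex of a test $(X,F)$, insert (6) and (9), and divide by $\zeta^2$. For some $\lambda'\in\mathcal O$ we obtain

$$(g_2G-\zeta\lambda')\,\mathbf 1\in\sum_{f\in F}\mathcal Of+\sum_{j\notin X}\mathcal Oe_j .$$

The scalar on the left equals $g_2\ne0$ at $\zeta=0$, so we may divide by it. Restricting to $X$ shows that the test is passed over $\mathbb R(\zeta)=\mathbb R(\theta)$. Lemma 3.7 now gives a solution. ∎

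**Proposition 3.9.** If the elementary system has a solution in $\mathcal R$, then some design on this graph has $J=\gamma$.

*Proof.* Take $\alpha,\beta\in\mathcal R^{\mathbb S}$ from Lemma 3.7. Choose the messages in the following order:

$$\varphi_j=e_j\ \ (j\in\mathbb S),\quad \varphi_h=\zeta\mathbf 1,\quad \varphi_{h'}=\zeta^2\mathbf 1,\quad \varphi_{c'}=\zeta e_{(1,T)},\quad \varphi_{c[\alpha]}=\zeta\alpha,\quad \varphi_{c[\beta]}=\zeta\beta,$$

and then $\varphi_c=\delta_c$ for each fixed carrier $c$. Test vertices and leaves send zero. By (5) and (7), each message satisfies (3) with coefficients in $\mathcal R$ and uses only earlier messages.

By Remark 2.2 and Lemma 2.3(c), it remains to check that $\psi_i=\delta_i$ also satisfies (3) over $\mathcal R$. For sensors, hubs, leaves and all carriers other than $c'$, this is immediate from (6)–(8).

For the remaining vertices, note that each fixed carrier satisfies

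$$\zeta f=\frac{\varphi_{c[f]}-g_3G\zeta\,\varphi_{h'}}{g_1+g_2\zeta}\in\mathcal R\varphi_{c[f]}+\mathcal R\varphi_{h'} . \tag{10}$$

The claim for $c'$ follows from (7), (10) and the identity $\zeta e_{(1,0)}=\zeta\omega-(1-\theta)\zeta e_{(1,T)}$.

Finally, since a test $(X,F)$ is passed over $\mathcal R$, we can write

$$\mathbf 1=\sum_{f\in F}\lambda_ff+\sum_{j\notin X}\lambda_je_j$$

with coefficients in $\mathcal R$. By (10), $\zeta\mathbf 1$ is then an $\mathcal R$-combination of the messages of the neighbors of the test vertex. Multiplying by $g_2G\zeta$ gives $\delta_{\rm test}$. ∎

*Proof of Theorem 3.1.* Apply the construction to the system of Lemma 3.6.

**Statement 1.** Let $\mathcal H\supset\mathcal R$ be the ring of functions that are holomorphic near the closed unit disc and have real Taylor coefficients. On that disc $\operatorname{Re}\theta>0$, so $1+\theta^2$ has no zero there. It is positive at $0$, and hence has a square root in $\mathcal H$. By Lemma 3.6(c), the system has a solution in $\mathcal H$.

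The proof of Proposition 3.9 now gives $\psi_i=\delta_i$ with filters in $\mathcal H$. Irrational filters occur only in the messages of $c[\alpha]$ and $c[\beta]$ and in the estimates of the test vertices. Replace them by their Taylor polynomials of degree $K$. This gives a design in which $\psi_i=\delta_i$ except at test vertices. At a test vertex, $\psi_i-\delta_i\to0$ as $K\to\infty$, uniformly on a closed disc of radius greater than one.

If $|a|\ge1$, each test vertex also adds a constant multiple of $\zeta\varphi_{h'}=\zeta^3\mathbf 1$ to $\psi_i$, chosen so that $(\psi_i-\delta_i)\mathbf 1^T$ vanishes at $\zeta=1/a$. This constant tends to zero. Put

$$E_i=\frac{(\psi_i-\delta_i)\mathbf 1^T}{1-a\zeta}.$$

Then $E_i\in\mathcal R$ and $E_i\to0$ uniformly on the closed unit disc. This is immediate if $|a|<1$, and follows from the maximum principle on the larger disc otherwise.

As formal series, $x=(x(0)+\zeta\eta)/(1-a\zeta)$. At every time, the variance of $\zeta(\psi_i-\delta_i)y$ is therefore at most

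$$\|\psi_i-\delta_i\|^2+\max(1,\sigma^2)\|E_i\|^2,$$

which tends to zero. Lemma 2.3 gives $J\to\gamma$ and $\inf J=\gamma$.

**Statement 2.** By Statement 1, a design is optimal exactly when $J=\gamma$. If $\Pi$ has a zero, such a design exists by Lemma 3.6(a) and Proposition 3.9, since $\mathbb R[\theta]\subset\mathcal R$. The converse follows from Proposition 3.8 and Lemma 3.6(b).

**Consequences.** Both undecidability claims follow from Theorem 3.5. Suppose that $a$ and $\sigma^2$ are rational. For fixed orders $\mu_i$, Schur stability and the identities $\psi_i=\delta_i$ form a semialgebraic condition on the parameters, with real algebraic coefficients. Its feasibility is decidable by Tarski's theorem [12]. A computable bound on the orders would thus decide whether $\Pi$ has a zero, contradicting Theorem 3.5. ∎

The proof of Theorem 3.2 is in Appendix C.

### C. Networks without Relays

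Call an $m\times m$ matrix *sparse* if its $(i,j)$ entry vanishes whenever $j\notin\mathcal N_i$. Without relays, attaining $\gamma$ forces the map from measurements to messages to be invertible, and the constraints on the columns of its inverse are linear.

We use two classical results.

- **Rado's theorem [13].** Subspaces $W_1,\dots,W_m$ contain linearly independent representatives if $\dim\sum_{j\in I}W_j\ge|I|$ for every $I$.
- **The Wang–Davison theorem [14].** A multichannel LTI plant can be stabilized by decentralized dynamic output feedback if it has no fixed mode of modulus at least one. A fixed mode is an eigenvalue that persists under every static decentralized output feedback.

*Proof of Theorem 3.3.* **Necessity.** Suppose $J=\gamma$, and let $\Phi$ be the matrix with rows $\varphi_i$. By (3),

$$\Phi=D+\zeta B\Phi,\qquad\Delta=D'+\zeta B'\Phi,$$

where $D,D'$ are diagonal and $B,B'$ are sparse, all with entries in $\mathcal O$. For $i\sim j$, the coefficient of $\zeta$ in $\Delta_{ij}$ is $g_{i,1}=B'_{ij}(0)D_{jj}(0)$. Hence the diagonal matrix $\Phi(0)=D(0)$ is invertible. Both

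$$\Omega=\Phi^{-1}=D^{-1}(I-\zeta B)\qquad\text{and}\qquad\Delta\Omega=D'\Omega+\zeta B'$$

are sparse.

We claim that $\Phi(\zeta_0)$ is also invertible for $0<|\zeta_0|\le1$. Suppose that $\Phi(\zeta_0)y=0$ for a complex vector $y$ with $y_j\ne0$. Let $\mathbf A$ and $\mathbf Q$ be the state and input matrices of the interconnection (2). Since $\mathbf A$ is Schur, the equation $z=\zeta_0(\mathbf Az+\mathbf Qy)$ has a unique solution, and its messages $\mathbf S_iz_i$ all vanish.

Keeping the block $z_j$ and setting the other blocks to zero therefore gives the solution for the input $y_je_j^T$. It follows that $\Delta_{ij}(\zeta_0)=0$ for every $i\ne j$.

By Lemma 2.3(a), however, $\Delta_{ij}(\zeta_0)$ is a nonzero multiple of $\sum_{l\ge0}b_lt^l$, where $t=\operatorname{sign}(a)\zeta_0$ and the numbers $1=b_0>b_1>\cdots$ decay geometrically to zero. This sum is positive at $t=1$. For any other $|t|\le1$,

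$$\operatorname{Re}\Big[(1-t)\sum_{l\ge0}b_lt^l\Big]=\sum_{l\ge1}(b_{l-1}-b_l)(1-\operatorname{Re}t^l)>0 .$$

This contradiction proves the claim.

Thus $\Omega$ is finite and nonsingular on the closed disc. Clear the denominators of its columns and normalize them so that $\Omega(0)=I$. The $j$-th column then lies in $\mathcal K_j$, and the matrix remains nonsingular on the closed disc. This gives (a) and (b).

**Sufficiency.** By (a), choose $k_j\in\mathcal K_j$ with $k_j(0)=e_j^T$, and set $\Omega_0=(k_1,\dots,k_m)$. Consider the auxiliary plant

$$\Omega_0(\zeta)\,\chi=-\zeta\sum_jK_j(\zeta)\,u_j,$$

whose $j$-th station reads $\chi_j$ and applies $u_j$. Realize it in observer form, so that its state matrix $A_0$ satisfies $\det(I-\zeta A_0)=\det\Omega_0$.

Write a controller at station $j$ as $u_j=(f_j/d_j)\chi_j$. Here $d_j=\det(I-\zeta A_j)$, where $A_j$ is its state matrix, and $f_j$ is a polynomial vector. The closed loop satisfies

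$$\det(I-\zeta A_{\rm cl})=\det\Omega,\qquad \Omega=\big(d_jk_j+\zeta K_jf_j\big)_{j=1}^m .$$

Fix $\zeta_0$ with $0<|\zeta_0|\le1$ and consider static feedback, for which $d_j=1$. As $f_j$ ranges over complex constant vectors, the $j$-th column of $\Omega(\zeta_0)$ ranges over all of $\operatorname{Range}K_j(\zeta_0)$. By (b) and Rado's theorem, $\det\Omega(\zeta_0)$ is a nonzero polynomial in the $f_j$. It is therefore nonzero for some real $f_j$, and $1/\zeta_0$ is not a fixed mode.

The Wang–Davison theorem now provides a matrix $\Omega$ whose $j$-th column lies in $\mathcal K_j$, with $\Omega(0)=I$ and $\det\Omega\ne0$ on the closed disc. Multiplying $\Omega$ by $1-\rho\zeta$ preserves these properties and makes $\Lambda=\Delta\Omega$ polynomial. Let the observers run

$$\Omega(\zeta)\,s=\zeta y,\qquad \hat x=\Lambda(\zeta)\,s .$$

Both matrices are sparse, and both are diagonal at $\zeta=0$. These recursions thus have the form (2), with observer $i$ storing its current message and finitely many past messages from $\mathcal N_i$.

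When $y=0$, the messages satisfy $\Omega s=0$ after finitely many steps, whatever the initial state, and so they decay. The state matrix is therefore Schur. Finally $\hat x=\zeta\Delta y$, so $J=\gamma$.

**Decidability.** For rational $a$ and $\sigma^2$, the bases $K_j$ can be computed over the real algebraic field $\mathbb Q(p)$. Conditions (a) and (b) are then decidable by Tarski's theorem. ∎

**Example 3.10.** Let $\sigma=0$, $|a|>1$ and $q=\zeta/a$. Up to nonzero row factors, $\Delta_{ij}=q^{d(i,j)}$.

On the five-cycle, $\mathcal K_j$ is generated by the column with $1+q$ at $j$ and $-q$ at its two neighbors. These columns form the matrix $I+q(L-I)$, where $L$ is the Laplacian. The Kalman bound is therefore attained if and only if

$$|a|>\lambda_{\max}(L)-1=\frac{3+\sqrt5}{2}.$$

In this example the Laplacian spectrum bounds the instability from below, whereas the sufficient condition for convergence in [1] bounds it from above.

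## IV. Discussions and Future Work

With state-sized messages, the noise-minimization problem raised in [1] has no general algorithmic solution. No procedure can always either return an optimal finite-order LTI design or report that none exists. This is so for a single scalar plant with identical sensors and bidirectional links. For the same reason, the networks on which such designs reach the Kalman bound have no decidable characterization. When there are no relays, Theorem 3.3 supplies one.

The results allow a message to differ from the estimate on which its sender is scored. They make no hardness claim for the narrower class in which $s_i=\hat x_i$, or for time-varying or nonlinear observers.

Two questions remain open here. The first is whether $\inf J$ can be computed to every prescribed accuracy, which Theorem 3.2 only shows to be NP-hard. The second is whether existence of an optimal design is decidable for networks without relays that fail the test of Theorem 3.3.

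## V. Appendix

### A. Proof of Lemma 2.3

We fix an observer and omit its index.

(a) All $p_l$ are positive, so $g_l\neq0$. The map $t\mapsto a^2t/(1+nt)+\sigma^2$ increases with $t$ and decreases with $n$. Since $n_l\le n_{l+1}$, downward induction gives $p_l\ge p_{l+1}\ge p$.

Put $f=p_{l+1}/(1+n_{l+1}p_{l+1})$. Then $g_{l+1}/g_l=af/p_l$ and $p_l=a^2f+\sigma^2$. If $n_{l+1}\ge1$, then $f<p_{l+1}\le p_l$, and so

$$(g_{l+1}/g_l)^2=\frac{a^2f}{p_l}\cdot\frac f{p_l}<1 .$$

If $n_{l+1}=N$, then $p_l=p_{l+1}=p$ and the ratio is $\rho$.

(b) The estimate $\hat x(k)$ is a linear function of the data $y_j(k-1-l)$ with $j\in B_l$ and $0\le l<k$. Let $x^*(k)$ be the conditional mean of $x(k)$ given these data.

A Kalman step with prior mean $\bar x$, prior variance $t$, and $n$ measurements with sum $Y$ produces the next prior mean and variance

$$\frac{a(\bar x+tY)}{1+nt},\qquad \frac{a^2t}{1+nt}+\sigma^2 .$$

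All but a bounded number of final steps have $n=N$. For $n=N$, the variance recursion converges to $p$ from any positive initial value. As $k\to\infty$, the error variance of $x^*(k)$ thus tends to $p_{-1}$, and its coefficient on $y_j(k-1-l)$ tends to $g_l$ for $j\in B_l$.

By orthogonality,

$$\mathbb E(\hat x-x)^2=\mathbb E(x^*-x)^2+\mathbb E(\hat x-x^*)^2 .$$

The sensor noises are independent of each other and of the plant, and they have unit variance. The last term is therefore at least the sum of the squared differences between the coefficients of $\hat x$ and $x^*$. Fatou's lemma and summation over the observers give (b).

(c) If $\psi=\delta$, then $\hat x$ is produced by the steady-state Kalman recursion started at zero, followed by the bounded number of final steps above. The error of the steady-state recursion has the stable pole $\rho$, so its variance tends to $p$. The final steps carry $p$ to $p_{-1}$. ∎

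### B. Proof of Lemma 3.6

Let $D$ exceed the total degree of $\Pi$ in $X_1,\dots,X_s$. Consider the two polynomial equations

$$X_0^D\,\Pi(T,X_1/X_0,\dots,X_s/X_0)=0,\qquad X_0W=(Y^2-T^2-1)(Z^2-T^2-2). \tag{11}$$

The second equation expresses $X_0\ne0$ through divisibility, a familiar device in work on Hilbert's tenth problem.

Move the negative terms of (11) to the opposite sides, and introduce a symbol for each unknown and each intermediate sum or product. Write each final equality $u=w$ as $u+0=w$. The resulting elementary system is solvable in $\mathcal A$ exactly when (11), with $T=\theta$, is.

(a) Clearing denominators in a zero of $\Pi$ gives polynomials $X_0\neq0,X_1,\dots,X_s$ that satisfy the first equation. Write $X_0=F\cdot(T^2+1)^e$ with $F$ coprime to $T^2+1$.

At each root of $F$, the polynomial $T^2+1$ is nonzero, and it is positive if the root is real. We may therefore choose local analytic square roots of $T^2+1$ at these roots, compatibly with complex conjugation. Hermite interpolation gives $Y\in\mathbb R[T]$ such that $F$ divides $Y^2-T^2-1$. In the same way, $(T^2+1)^e$ divides $Z^2-T^2-2$ for some $Z\in\mathbb R[T]$. The second equation then determines a polynomial $W$.

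(b) Neither $T^2+1$ nor $T^2+2$ is a square in $\mathbb R(T)$. The second equation thus forces $X_0\ne0$, and the first gives a zero of $\Pi$.

(c) Take $Y=\sqrt{1+\theta^2}$ and set all the other unknowns to zero. The first equation holds because its left side is divisible by $X_0$. ∎

### C. Proof of Theorem 3.2

Positive one-in-three satisfiability is NP-complete [15]. It asks for values in $\{0,1\}$ that satisfy a list of equations $u+v+w=1$. Replace each such equation by $u+v=u'$ and $u'+w=1$, with a new symbol $u'$. Add the equation $vv=v$ for every symbol $v\notin\{0,1,T\}$, and build the graph of Section III-B. This takes polynomial time. If the instance is satisfiable, Proposition 3.9 gives a design with $J=\gamma$.

Conversely, suppose that some design has $J<\gamma+c/m^2$. At a test vertex, or at the leaf of a fixed carrier,

$$|g_2|=\frac{|a|^3}{1/p_2+n_2}\ge\frac{|a|^3}{1/p+N}\ge\frac{\kappa}{m}.$$

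Here $\kappa>0$ depends only on the plant, because $p\ge\sigma^2$, and $p=(a^2-1)/N$ when $\sigma=0$. Put $\varepsilon=\sqrt c/\kappa$, which we take small. By Lemma 2.3(b), at these vertices the coefficients of $\zeta^2$ in $\psi_i/g_2$ and $\delta_i/g_2$ differ by at most $\varepsilon$ in each entry.

The coefficient of $\zeta$ in a carrier's message is supported on its adjacent sensors. For $c[\mathbf 1_U]$, relation (3) at the leaf shows that this coefficient is proportional to a vector whose entries on $U$ lie in $[1-\varepsilon,1+\varepsilon]$. Let $\alpha,\beta\in\mathbb R^{\mathbb S}$ be the corresponding coefficients for $c[\alpha]$ and $c[\beta]$. They satisfy (5).

Now compare the coefficients of $\zeta^2$ in (3) at the test vertices. The hub $h'$ contributes nothing at this order. Hence T1–T5 are passed over $\mathbb R$ once each entry $1$ in the targets and in the fixed vectors is replaced by a suitable number in $[1-\varepsilon,1+\varepsilon]$.

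We repeat the proof of Lemma 3.7 with these errors. All implied constants below are absolute. After rescaling, T1 and T2 give real numbers $\xi_u,\xi'_v$, with $\xi_0=0$ and $\xi'_1=1$, such that

$$\alpha(u,v)=1-\xi_u+O\big(\varepsilon(1+|\xi_u|)\big),\qquad \beta(u,v)=\xi'_v+O\big(\varepsilon(1+|\xi'_v|)\big).$$

By (5), $\xi_1=1+O(\varepsilon)$, and both coefficients in T3 are $1+O(\varepsilon)$. Thus $\xi'_v=\xi_v+O(\varepsilon(1+|\xi_v|))$.

In the test T4 for $vv=v$, the first two points force the coefficients to be $1+O(\varepsilon)$ and $\xi_v+O(\varepsilon(1+|\xi_v|))$. The third point then gives

$$\xi_v^2-\xi_v=O\big(\varepsilon(1+|\xi_v|)^2\big).$$

For small $\varepsilon$, this makes $\xi_v$ bounded, and hence within $O(\varepsilon)$ of $0$ or $1$. Each test T5 now gives $\xi_u+\xi_v-\xi_w=O(\varepsilon)$.

Choose $c$ small enough that all these errors are below $1/4$. Rounding each $\xi_v$, $v\ne T$, to the nearest integer then satisfies all the equations exactly, so the instance is satisfiable. ∎

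## References

[1] S. Park and N. C. Martins, "An augmented observer for the distributed estimation problem for LTI systems," *American Control Conference*, 2012; arXiv:1112.0835.

[2] S. Park and N. C. Martins, "A class of LTI distributed observers for LTI plants: Necessary and sufficient conditions for stabilizability," arXiv:1401.0926, 2014.

[3] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Automat. Contr.*, vol. 63, 2018.

[4] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Automat. Contr.*, vol. 63, 2018.

[5] M. O. Sayin, S. S. Kozat and T. Başar, "Team-optimal distributed MMSE estimation in general and tree networks," arXiv:1610.00681, 2016.

[6] F. F. C. Rego, "Steady state distributed Kalman filter," arXiv:2603.20013, 2026.

[7] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, pp. 1249–1274, 2000.

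[8] A. Megretski, "H-infinity optimal decentralized matching model is not always rational," arXiv:1305.5856, 2013.

[9] R. Dougherty, C. Freiling and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[10] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[11] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, pp. 391–399, 1978.

[12] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[13] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

[14] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automat. Contr.*, vol. AC-18, no. 5, 1973.

[15] T. J. Schaefer, "The complexity of satisfiability problems," *ACM Symposium on Theory of Computing*, pp. 216–226, 1978.
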